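# Exact Oracle Inequalities for Model Selection in Nonparametric IV Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection in nonparametric instrumental variable (IV) regression. We are given $M$ arbitrary candidates for the least-norm solution $h_0$, a first-stage conditional density estimate with squared error $\epsilon$, and $n$ validation observations. Selecting by the projected loss, with or without a Tikhonov penalty, can turn the best candidate's squared error into its square root. We show that this loss is avoidable. Under a source condition of order $\beta\ge1$, a polynomial-time procedure achieves, with high probability,

$$\|\hat h-h_0\|^2\le\min_j\|h_j-h_0\|^2+C\Big(\frac{\log M}{n}+\epsilon^2\Big)^{\frac{\beta}{1+\beta}} .$$

The leading constant is one, the first stage enters at second order, and neither uniqueness nor realizability is assumed. The remainder is minimax optimal whenever $\log_2M\le n^{1/(2+\beta)}$. For $\beta<1$ and any leading constant above one, the optimal remainder has $\epsilon^{1+\beta}$ in place of $\epsilon^2$. Finally, one can adapt to an unknown $\epsilon$ or to an unknown $\beta\ge1$, but not to both, and we determine the price of knowing neither.

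## 1 Introduction

Instrumental variables identify causal effects under unobserved confounding. Nonparametric IV (NPIV) regression (Newey and Powell, 2003) concerns a covariate $X$, an outcome $Y$ and an instrument $Z$, and asks for a solution of

$$\mathbb E[Y-h(X)\mid Z]=0 .$$

With $Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$, this is the equation $Th=r_0$. It may have many solutions. The target is the solution $h_0$ of least norm.

Many flexible estimators of $h_0$ are available (Hartford et al., 2017; Singh et al., 2019; Dikkala et al., 2020; Bennett et al., 2023), each with its own tuning parameters. In ordinary regression, held-out data let us match the best of $M$ such fits up to an additive $\log M/n$, and this is optimal (Tsybakov, 2003). We ask for the corresponding theorem in NPIV.

Li, Lan, Syrgkanis, Wang and Uehara (2024) raised this problem with Regularized DeepIV (RDIV). They estimate the density of $X$ given $Z$ and validate with a projected loss and a Tikhonov penalty $\alpha$. For classes with critical radii $\delta_{n,j}$ and approximation errors $a_j$, they bound the squared error by a multiple of

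$$\min_j\Big\{\frac{a_j^2}{\alpha}+\frac{\delta_{n,j}^2+\epsilon}{\alpha^2}+\alpha^{\min(\beta,1)}\Big\}.\tag{1}$$

This leaves three difficulties.

1. The approximation error is inflated. For $\beta\ge1$, the best $\alpha$ gives $a_j+(\delta_{n,j}^2+\epsilon)^{1/3}$, whereas the oracle has $a_j^2$.
2. The first-stage error counts as much as the second-stage error, although the conditional density is usually the harder object to learn.
3. The best $\alpha$ depends on $a_j$, $\epsilon$ and $\beta$, which are unknown.

| | Chooses among | Guarantee |
|---|---|---|
| Li et al. (2024) | RDIV fits | Bound (1) |
| Ghassami et al. (2025) | Fitted candidates | Oracle inequality for the projected error |
| Tan and Syrgkanis (2026) | One regularization path | $L_2(X)$ rates under realizability |
| This paper | Arbitrary bounded candidates | Oracle inequality in $L_2(X)$ with optimal remainder |

*Table 1: Model selection for NPIV with general function approximation.*

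Our contribution is to determine the optimal rate of model selection aggregation for NPIV. Theorem 2 removes the first two difficulties, and Theorem 4 shows that its remainder cannot be improved. In particular, for $\beta\ge1$, a first stage with root mean squared error $n^{-1/4}$ is as good as the true density. The procedure uses neither the candidates' errors nor $\epsilon$. Theorem 6 describes what is possible when $\beta$ is unknown as well.

## 2 Related Works

**Nonparametric IV problem.** Minimax rates over smoothness classes go back to Hall and Horowitz (2005) and Chen and Reiss (2011). Kang et al. (2026) obtain such rates with a generative first stage. Bennett et al. (2023) and Li et al. (2024) treat general function classes under source conditions. Ghassami et al. (2025) debias the projected loss and obtain second-order dependence on the first stage for a realizable class. We use the same general principle (Chernozhukov et al., 2018), but debias differences of $L_2(X)$ risks. Stochastic gradient steps along an estimated density ratio are due to Fonseca et al. (2024), who bound the projected risk. Our recursions are variants of theirs.

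**Model selection.** Data-driven sieve dimensions for NPIV are studied by Breunig and Johannes (2016) and Chen et al. (2025). Tan and Syrgkanis (2026) tune a Tikhonov penalty by the discrepancy principle, given bounds on the statistical errors. Ghassami et al. (2025) cross-validate their debiased loss and point out a potential loss of rate. With a known operator, Abramovich et al. (2018) prove sharp oracle inequalities for dictionary-based estimators. We know of no earlier exact $L_2(X)$ oracle inequality for arbitrary candidates in NPIV.

Several devices come from elsewhere:

- Goldenshluger (2009) reduces aggregation to estimating linear functionals.
- Lugosi and Mendelson (2020) compare pairs of candidates by medians over blocks.
- Our last step exploits curvature as in $Q$-aggregation (Lecué and Rigollet, 2014), with a minimax argument in the spirit of Bousquet et al. (2019).
- Our lower bounds use random-sign mixtures as in Robins et al. (2009), and treat the first stage as a black box as in Balakrishnan et al. (2023).

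## 3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(X)$ or $L_2(Z)$, and $\|\cdot\|$ also for the operator norm. The norm of $L_2(P_X\otimes P_Z)$ is $\|\cdot\|_\otimes$. The adjoint of $T$ is $T^*$, and $K=T^*T$. Note that $\|T\|\le1$.

For $\theta$ in the probability simplex $\Theta\subset\mathbb R^M$, let $h_\theta=\sum_j\theta_jh_j$. A number is *dyadic* if it lies in $\{1,2,4,\dots\}$. Constants $c$, $C$, and those hidden by $\lesssim$, depend only on the parameters $b,R,\beta$ below.

## 4 Problem Statement and Preliminaries

Let $g_0(x|z)$ be the density of $X$ given $Z=z$ with respect to a probability measure $\mu$, and let $p$ be the density of $X$. We receive an estimate $\hat g$ of $g_0$, candidates $h_1,\dots,h_M$ with $M\ge2$, and $n$ i.i.d. observations. The estimate and the candidates come from other data and are treated as fixed.

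**Assumption 1 (Source condition).** $Th_0=r_0$, where $h_0=K^{\beta/2}w_0$ for some $\beta>0$ and $\|w_0\|\le R$.

Such an $h_0$ is orthogonal to the kernel of $T$, so it is the least-norm solution. The assumption for $\beta$ implies the assumption for every smaller exponent.

**Assumption 2 (Boundedness).** For some $b\ge2$, we have $1/b\le g_0,\hat g\le b$, $\ |h_j|\le b$, and $\mathbb E[Y^2\mid Z]\le b$.

Li et al. (2024) use the same bounds on $g_0$ in their analysis of maximum likelihood. We never need $\hat g$ to integrate to one, so any estimate can be clipped to $[1/b,b]$. Define

$$\epsilon=\mathbb E\int(\hat g-g_0)^2(x|Z)\,d\mu(x),\qquad a=\min_j\|h_j-h_0\|,\qquad \operatorname{Reg}(h)=\|h-h_0\|^2-a^2 .$$

For a clipped density estimate, $\epsilon$ is at most $4b$ times the Kullback–Leibler error of the original estimate. Let $\hat Th(z)=\int h(x)\hat g(x|z)\,d\mu(x)$.

The square root in (1) is a property of the selection rule. It persists with infinite data and an exact first stage.

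**Proposition 1.** *For each $a\in(0,1/4]$ there is an instance with two candidates and oracle error $a$, satisfying the source condition for every $\beta$, with the following property. For every $\alpha\ge0$, the minimizer of $\mathbb E(Y-Th(Z))^2+\alpha\|h\|^2$ over the candidates, or over their convex hull, has squared error $a/4$.*

*Proof.* Let $X$ be a uniform sign independent of $Z$, and let $Y=1/2$, so that $h_0=1/2$. Take $h_1=1/2+a$ and $h_2(x)=(1+\sqrt a\,x)/2$. The loss of $\theta h_1+(1-\theta)h_2$ is

$$\theta^2a^2+\alpha\{(1/2+\theta a)^2+(1-\theta)^2a/4\}.$$

This is strictly increasing on $[0,1]$, so $h_2$ is selected. ∎

## 5 Debiased Pairwise Aggregation

We estimate differences of $L_2(X)$ risks directly:

$$\Delta_{ij}:=\|h_i-h_0\|^2-\|h_j-h_0\|^2=\mathbb E[h_i^2-h_j^2]-2\langle h_i-h_j,h_0\rangle .$$

The task is therefore to estimate $\langle f,h_0\rangle$ for $f=h_i-h_j$. This function has no smoothness and may even lie in the kernel of $T$.

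Let $k(x,z)$ be an estimate of the density ratio $k_0(x,z)=g_0(x|z)/p(x)$. Algorithm 1 estimates $\langle f,h_0\rangle$ at a horizon $\tau$, which plays the role of $1/\alpha$.

**Algorithm 1 (Estimating $\langle f,h_0\rangle$).** The inputs are $f$, a pilot $\tilde h$, a horizon $\tau$, and $5m$ observations. Set $\gamma=\tau/m$ and $v_0=0$. Every update, and every summand of the final average, uses new observations.

*Case $\beta\ge1$.* With $f_0=f$, run two independent recursions:

$$v_{t+1}=v_t+\gamma k(\cdot,Z_t)\{Y_t-v_t(X_t)\},\qquad t<2m,\tag{2}$$

$$f_{t+1}=f_t-\gamma k(\cdot,Z_t)f_t(X_t),\qquad t<m.\tag{3}$$

Put $\rho_t=\hat T(v_{m+t}-v_t)$ and $\Gamma(x,z)=\gamma\sum_{t<m}f_{m-1-t}(x)\rho_t(z)$. With $Z_l'$ independent of $(X_l,Z_l)$, output

$$\hat L_\tau=\frac1m\sum_{l=1}^m\big\{f(X_l)v_m(X_l)+\Gamma(X_l,Z_l)-k(X_l,Z_l')\Gamma(X_l,Z_l')\big\}.\tag{4}$$

*Case $\beta<1$.* Run

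$$v_{t+1}=v_t+\gamma k(\cdot,Z_t)\{Y_t-\tilde h(X_t)-\hat T(v_t-\tilde h)(Z_t)\},\qquad t<m,\tag{5}$$

and output $\hat L_\tau=m^{-1}\sum_{l=1}^mf(X_l)v_m(X_l)$.

Fix a confidence level $\zeta\in(0,1/2]$ and set $\delta^2=\log(M/\zeta)/n$. The constants $C_0$ and $C_1$ below are fixed in Appendix A.

**Algorithm 2 (Aggregation).**

1. Let $\mathbb E'$ be the average over the first $\lfloor n/2\rfloor$ observations. Set
$$k(x,z)=\frac{\hat g(x|z)}{\mathbb E'\hat g(x|Z)},\qquad \hat d_{ij}^2=\mathbb E'(h_i-h_j)^2,\qquad \bar d_{ij}^2=2\hat d_{ij}^2+2C_0\delta^2 .$$
2. From the remaining observations form $J=\lceil\log_2(4M/\zeta)\rceil$ blocks of size $5m$, where $m=\lfloor n/(10J)\rfloor$. If $m=0$, output $h_1$.
3. For each pair $i<j$ and each dyadic $\tau\le m$, run Algorithm 1 on every block with $f=h_i-h_j$ and $\tilde h=(h_i+h_j)/2$. Let $\tilde L_\tau$ be a median of the $J$ outputs.
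4. Set $\bar L_1=\tilde L_1$. Let $\bar L_{2\tau}$ be $\tilde L_{2\tau}$ clipped to the interval $\bar L_\tau\pm2C_1\bar d_{ij}\tau^{-\beta/2}$. Call the last value $L_{ij}$.
5. Set $\hat\Delta_{ij}=-\hat\Delta_{ji}=\mathbb E'[h_i^2-h_j^2]-2L_{ij}$ and $\hat\Delta_{ii}=0$. Output $\hat h=h_{\hat\theta}$, where $\hat\theta$ minimizes over $\Theta$
$$U(\theta)=\max_j\sum_i\theta_i\big(\hat\Delta_{ij}+\tfrac14\hat d_{ij}^2\big)-\tfrac14\sum_{i,l}\theta_i\theta_l\hat d_{il}^2 .$$

**Remark (Computation).** Since $\frac12\sum_{i,l}\theta_i\theta_l\hat d_{il}^2=\sum_i\theta_i\mathbb E'h_i^2-\mathbb E'h_\theta^2$, step 5 is a convex quadratic program. Each iterate is its starting value plus a combination of at most $2m$ functions $k(\cdot,Z_t)$. Treating integrals against $\hat g$ as exact, as in RDIV, the running time is polynomial in $n$ and $M$. No adversary is trained.

## 6 Finite Sample Guarantees

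**Theorem 2 (Oracle inequality).** *Suppose Assumptions 1 and 2 hold. With probability at least $1-\zeta$, the output of Algorithm 2 satisfies*

$$\|\hat h-h_0\|^2\le a^2+C(\delta^2+\epsilon^2)^{\frac\beta{1+\beta}}\qquad\text{if }\beta\ge1,$$

$$\|\hat h-h_0\|^2\le a^2+C(\delta^2+\epsilon^{1+\beta}+\epsilon a^2)^{\frac\beta{1+\beta}}\qquad\text{if }\beta<1 .$$

By Young's inequality, the second bound implies that for every $\kappa\in(0,1]$,

$$\|\hat h-h_0\|^2\le(1+\kappa)a^2+C\kappa^{-\beta}(\delta^2+\epsilon^{1+\beta})^{\frac\beta{1+\beta}}.\tag{6}$$

**Sketch of the proof.** The main work is the following lemma, proved in Appendix E.

**Lemma 3 (Bias and variance).** *Condition on step 1, and suppose that $\|k-k_0\|_\otimes^2\lesssim\epsilon+\delta^2$ and $m\gtrsim\delta^{-2}$. Let $|\tilde h|\le b$, and define*

$$\nu^2=\begin{cases}\delta^2+\epsilon^2,&\beta\ge1,\\ \delta^2+\epsilon^{1+\beta}+\epsilon\|\tilde h-h_0\|^2,&\beta<1.\end{cases}$$

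*There are constants $c_0\le1$, $c_\beta$ and $C$ such that, whenever $1\le\tau\le c_0\nu^{-2/(1+\min(\beta,1))}$, we have $\tau\le m$ and*

$$|\mathbb E\hat L_\tau-\langle f,h_0\rangle|\le C\|f\|\big(c_\beta\tau^{-\beta/2}+\nu\sqrt\tau\big),\qquad \operatorname{Var}\hat L_\tau\le C\|f\|^2\nu^2\tau .$$

*For $\beta\ge1$, the constants $c_0$ and $C$ do not depend on $\beta$.*

Recursion (2) uses observed residuals, so $h_0$ is a fixed point of its mean dynamics for any $\hat g$. However, its iterates stay in the span of the functions $k(\cdot,z)$, which can miss $h_0$ by $\sqrt\epsilon$. The terms involving $\Gamma$ in (4) remove this first-order error in the direction $f$.

Balancing the two terms of the lemma gives an error of $\|f\|\nu^{\beta/(1+\beta)}$. Clipping attains this balance without knowing $\nu$. The error is proportional to $\|h_i-h_j\|$, so the curvature of the squared loss leaves only $\nu^{2\beta/(1+\beta)}$ after step 5. The full proof is in Appendix A. ∎

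The candidates may come from any method, including adversarial training. Since the algorithm does not use $\epsilon$, the first stage may itself be selected among misspecified density models by held-out likelihood.

## 7 Minimax Lower Bound

An *instance* consists of a law of $(X,Y,Z)$, an estimate $\hat g$, and $M$ candidates. Take $X,Z\in[0,1]$ with $\mu$ the Lebesgue measure. Let $\mathcal I(\beta,\epsilon)$ be the set of instances that satisfy Assumptions 1 and 2 with exponent $\beta$ and have first-stage error at most $\epsilon$. A *procedure* maps $\hat g$, the candidates and the data to any square-integrable function, possibly at random.

**Theorem 4 (Optimality).** *Let $\beta>0$, $\epsilon\in[0,1]$ and $1\le\log_2M\le n^{1/(2+\beta)}$. For every procedure there is an instance in $\mathcal I(\beta,\epsilon)$ on which, with probability at least $1/4$,*

$$\operatorname{Reg}(\hat h)\ge c\Big(\frac{\log M}{n}+\epsilon^{\min(1+\beta,2)}\Big)^{\frac\beta{1+\beta}} .$$

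*For $\beta\le1$, the instance can be chosen with $a=0$.*

Thus Theorem 2 is optimal for $\beta\ge1$. For $\beta<1$, the remainder in (6) is optimal for every fixed $\kappa$. The proof is in Appendix B.

Some restriction on $M$ is necessary. When $\epsilon=0$ and $\beta\ge1$, the bounds of Appendix E show that recursion (2) alone attains squared error $n^{-\beta/(2+\beta)}$, without using any candidate. This is the value of the lower bound at $\log M\asymp n^{1/(2+\beta)}$.

## 8 Misspecified Function Classes

For a direct comparison with (1), consider classes $\mathcal H_1,\dots,\mathcal H_M$ bounded by $b$, with $a_j=\inf_{h\in\mathcal H_j}\|h-h_0\|$. Suppose $\mathcal H_j$ contains a $t_j$-net in $L_2(\mu)$ of size $N_j$.

**Corollary 5.** *Under Assumptions 1 and 2 with $\beta\ge1$, there is an estimator such that, with probability at least $1-\zeta$,*

$$\|\hat h-h_0\|^2\le\min_j\Big\{(a_j+\sqrt b\,t_j)^2+C\Big(\frac{\log(MN_j/\zeta)}{n}+\epsilon^2\Big)^{\frac\beta{1+\beta}}\Big\}.$$

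*Proof.* On half of the sample, apply Theorem 2 to each net at level $\zeta/(2M)$. On the other half, apply it to the $M$ outputs at level $\zeta/2$. Use $\|\cdot\|\le\sqrt b\,\|\cdot\|_{L_2(\mu)}$. ∎

The approximation error is no longer divided by a regularization parameter, and the classes need not be convex. This corollary is a statistical statement, since the nets may be exponentially large.

## 9 Extension to an Unknown Source Exponent

Algorithm 2 uses $\beta$ but not $\epsilon$. We now suppose it is known only that $\beta\ge1$. Let $\bar\delta^2=\log(M\log_2(4n)/\zeta)/n$.

**Theorem 6 (Price of adaptation).**

*(a) For each tolerance $\bar\epsilon\ge\bar\delta$, there is a procedure depending only on $(b,R,\zeta,\bar\epsilon)$ with the following property. Under Assumptions 1 and 2 with any $\beta\ge1$, with probability at least $1-\zeta$,*

$$\operatorname{Reg}(\hat h)\lesssim\begin{cases}\bar\epsilon^{\,2\beta/(1+\beta)},&\epsilon\le\bar\epsilon,\\ \epsilon,&\epsilon>\bar\epsilon.\end{cases}$$

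*(b) Let $\beta>1$ and $\epsilon\in(0,1]$. Every procedure has $\operatorname{Reg}(\hat h)\ge c\epsilon$ with probability at least $1/4$ on some instance in $\mathcal I(1,0)\cup\mathcal I(\beta,\epsilon)$.*

If $\epsilon$ is known, the choice $\bar\epsilon=\max(\epsilon,\bar\delta)$ attains the optimal rate for all $\beta\ge1$ at once, up to a $\log\log n$ factor.

If neither quantity is known, take $\bar\epsilon=\bar\delta$. The regret is then optimal while $\epsilon\le\bar\delta$, and the bound jumps to order $\epsilon$ beyond that point. By (b), the jump is unavoidable. Any procedure that is rate-optimal on $\mathcal I(1,0)$ has worst-case regret of order at least $\epsilon$ once $\epsilon\gg\bar\delta$, however large $\beta$ is. This is a statistical analogue of the veto of Bakushinskii (1984) on regularizing without knowing the noise level. The proof is in Appendix C.

## 10 Conclusion

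Held-out data suffice to compete with the best of $M$ arbitrary IV estimators in the norm of the structural function. For $\beta\ge1$ the optimal price is $(\log M/n+\epsilon^2)^{\beta/(1+\beta)}$.

Three limitations remain. For $\beta<1$, we have not determined the optimal remainder when the leading constant is exactly one. Assumption 2 excludes continuous covariates shared by $X$ and $Z$. Finally, the algorithm uses the bounds $b$ and $R$, and we have not optimized its constants.

## Appendix A: Proof of Theorem 2

Every convex combination of the candidates has regret at most $(b+R)^2$. We may therefore assume that $\delta$ and $\epsilon$ are below a small constant. In particular, $m\gtrsim\delta^{-2}$. Let $j^*$ attain $a$, and write $d_{ij}=\|h_i-h_j\|$.

**Step 1: the first half of the sample.** Let $\hat p=\mathbb E'\hat g(\cdot|Z)$. Jensen's inequality gives $\|\mathbb E\hat p-p\|^2_{L_2(\mu)}\le\epsilon$. The norm $\|\hat p-\mathbb E\hat p\|_{L_2(\mu)}$ has mean $O(n^{-1/2})$. By the bounded differences inequality it is $O(\delta)$ with probability at least $1-\zeta/4$. Since $|k-k_0|\le b|\hat g-g_0|+b^3|\hat p-p|$, the hypothesis of Lemma 3 then holds.

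The functions $(h_i-h_j)^2$ and $h_i^2-h_j^2$ are bounded and have variance at most $4b^2d_{ij}^2$. By Bernstein's inequality, for a suitable $C_0$ and with probability at least $1-\zeta/4$, all pairs satisfy

$$|\hat d_{ij}^2-d_{ij}^2|\le\tfrac12d_{ij}^2+C_0\delta^2,\qquad|(\mathbb E'-\mathbb E)(h_i^2-h_j^2)|\lesssim d_{ij}\delta+\delta^2.\tag{7}$$

Hence $d_{ij}\le\bar d_{ij}\lesssim d_{ij}+\delta$. We condition on these events.

**Step 2: medians and clipping.** Fix a pair $\{i,j^*\}$. Write $d=d_{ij^*}$, $\bar d=\bar d_{ij^*}$ and $L=\langle f,h_0\rangle$. Let $\tau_*=c_0\nu^{-2/(1+\beta)}$. It is at least one and lies in the range of Lemma 3.

For $\tau\le\tau_*$ we have $\nu^2\tau\le\tau^{-\beta}\,\tau/\tau_*$. By Lemma 3 and Chebyshev's inequality, we can choose $C_1$ so that

$$\mathbb P\big(|\hat L_\tau-L|>C_1d\,\tau^{-\beta/2}\big)\le\frac{\tau}{16\tau_*}.$$

The median violates this bound only if at least $J/2$ blocks do. That has probability at most $2^{-J}(\tau/\tau_*)^{J/2}$. Summing over dyadic $\tau\le\tau_*$ and over $i$ gives at most $2M2^{-J}\le\zeta/2$.

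Outside this event, no clipping occurs up to $\tau_*$. Beyond $\tau_*$, the increments of $\bar L_\tau$ are bounded by a geometric series. So every dyadic $\tau\le m$ satisfies

$$|\bar L_\tau-L|\lesssim\bar d\,\min(\tau,\tau_*)^{-\beta/2}.\tag{8}$$

Since $\tau_*\le m$, the last value has error $\lesssim(d+\delta)\nu^{\beta/(1+\beta)}$. Together with (7), this gives

$$|\hat\Delta_{ij^*}-\Delta_{ij^*}|\le d^2/16+C\nu^{2\beta/(1+\beta)}.$$

When $\beta<1$, the quantity $\nu$ depends on the pair through $\|\tilde h-h_0\|\le a+d$. Young's inequality gives $C(\epsilon d^2)^{\beta/(1+\beta)}\le d^2/16+C'\epsilon^\beta$. In both cases we obtain

$$|\hat\Delta_{ij^*}-\Delta_{ij^*}|\le\tfrac18d_{ij^*}^2+\psi\quad\text{for all }i,\tag{9}$$

where $\psi$ is a constant multiple of the remainder in the theorem.

**Step 3: aggregation.** Write $U(\theta)=\max_{\pi\in\Theta}F(\theta,\pi)$, where

$$F(\theta,\pi)=\sum_{i,j}\theta_i\pi_j\hat\Delta_{ij}+\tfrac14\sum_{i,j}\theta_i(\pi_j-\theta_j)\hat d_{ij}^2 .$$

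This function is convex in $\theta$ and affine in $\pi$. Antisymmetry of $\hat\Delta$ gives $F(\pi,\pi)=0$. The minimax theorem therefore yields $U(\hat\theta)=\max_\pi\min_\theta F(\theta,\pi)\le0$.

By the bias–variance identity,

$$\operatorname{Reg}(h_{\hat\theta})=\sum_i\hat\theta_i\Delta_{ij^*}-\tfrac12\sum_{i,l}\hat\theta_i\hat\theta_ld_{il}^2 .$$

By (7), $\frac18d_{il}^2\le\frac14\hat d_{il}^2+\frac14C_0\delta^2$ and $\frac12d_{il}^2\ge\frac14\hat d_{il}^2-\frac13C_0\delta^2$. Combining these with (9),

$$\operatorname{Reg}(h_{\hat\theta})\le U(\hat\theta)+\psi+C_0\delta^2\le\psi+C_0\delta^2.\qquad∎$$

## Appendix B: Proof of Theorem 4

It suffices to prove each of the two terms separately. Short lists of candidates are padded by repetition. In every construction, $X$ and $Z$ are marginally uniform, the conditional densities lie in $[1/2,3/2]$, and $|Y|\le1$. The signs and indices below are read from disjoint binary digits of $x$ or $z$.

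### B.1 The term in $\log M/n$

Let $N_0$ be the largest dyadic number not exceeding $\log_2M$, and let $H$ be an $N_0\times N_0$ Hadamard matrix. Give $x$ a sign $x_1$ and an index $i\le N_0$. Give $z$ a sign $z_1$ and an index $j\le N_0$. Set

$$\lambda=\tfrac12(N_0/n)^{1/(2+2\beta)},\qquad \hat g=g_0=1+\lambda\sqrt{N_0}\,x_1z_1H_{ij}.$$

The restriction on $M$ gives $\lambda\sqrt{N_0}\le1/2$.

The candidates are $h_\omega=\rho x_1\omega_i$ for $\omega\in\{\pm1\}^{N_0}$, with $\rho=c\lambda^\beta$ and $c=\min(R,1/10)$. Then

$$Th_\omega=\rho\lambda z_1(H^\top\omega)_j/\sqrt{N_0},\qquad Kh_\omega=\lambda^2h_\omega .$$

So each candidate satisfies the source condition, and $|Th_\omega|\le1/2$. Under hypothesis $\omega$, let $Y$ be a sign with mean $Th_\omega(Z)$ given $(X,Z)$. Then $h_0=h_\omega$ and $a=0$.

If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two samples is at most

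$$\tfrac43n\|T(h_\omega-h_{\omega'})\|^2=\tfrac{16}3n\lambda^2\rho^2/N_0\le\tfrac43c^2 .$$

By Pinsker's inequality their total variation distance is at most $1/10$.

Let $h_{\hat\omega}$ be a candidate nearest to $\hat h$. For uniform $\omega$, each coordinate of $\hat\omega$ is wrong with probability at least $0.45$. Hence at least $N_0/4$ coordinates are wrong with probability at least $0.2/0.75>1/4$. On that event,

$$\|\hat h-h_\omega\|^2\ge\tfrac14\|h_{\hat\omega}-h_\omega\|^2\ge\rho^2/4\gtrsim(\log M/n)^{\beta/(1+\beta)} .$$

### B.2 The term in $\epsilon$ for $\beta\le1$

Give $z$ a sign $z_1$ and a cell index $\ell\le N$, where $N$ is dyadic and large. For $\xi\in\{\pm1\}^N$, put $u(z)=z_1\xi_\ell$. Let $s=\sqrt\epsilon/4$ and $\rho=\min(R,1)s^\beta$.

Let $Y$ be a sign. Given $Z=z$, let $(X,Y)$ have density $1+sx_1u(z)\pm s\rho\,y\,u(z)$ with respect to the uniform law. Take $\hat g=1$, whose error is $s^2\le\epsilon$.

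Here $Tx_1=su$, $Kx_1=s^2x_1$ and $r_0=\pm s\rho u$. So $h_0=\pm\rho x_1$ satisfies the source condition. Take these two functions as the candidates, so that $a=0$.

Average the law of the sample over uniform $\xi$. Where the $n$ observed cells are distinct, the averaged density equals one for either sign. The cells collide with probability at most $n^2/N$. For large $N$, every procedure therefore has $\|\hat h-h_0\|^2\ge\rho^2\gtrsim\epsilon^\beta$ with probability at least $1/4$, for some sign and some $\xi$.

### B.3 The term in $\epsilon$ for $\beta\ge1$

Apply the following lemma with $\beta'=\beta$.

**Lemma 7.** *Let $\beta,\beta'\ge1$ and $\epsilon\in(0,1]$. Every procedure has regret at least $c\,\epsilon^{2\beta/(1+\beta)}$ with probability at least $1/4$ on some instance in $\mathcal I(\beta,0)\cup\mathcal I(\beta',\epsilon)$. The constant $c$ may also depend on $\beta'$.*

*Proof.* Give $x$ signs $x_1,x_2,x_3$ and a cell index $\ell\le N$. Give $z$ signs $z_1,z_2$. For $\xi\in\{\pm1\}^N$, put $u(x)=x_3\xi_\ell$. With $s=\sqrt\epsilon/16$ and $\lambda=\epsilon^{1/(1+\beta)}/8$, set

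$$\hat g=1+\tfrac14x_1z_1+\lambda x_2z_2,\qquad g_\xi=\hat g+s\,u(x)(z_1+z_2).$$

The squared distance between these densities is $2s^2\le\epsilon$.

*The alternatives.* Under $g_\xi$, we have $T^*z_1=x_1/4+su$ and $T^*z_2=\lambda x_2+su$. So $TT^*$ acts on the span of $z_1,z_2$ as

$$\begin{pmatrix}1/16+s^2&s^2\\ s^2&\lambda^2+s^2\end{pmatrix}.$$

Its top eigenvalue $\sigma^2$ lies in $[1/16+s^2,1]$. The corresponding eigenvector is $q=z_1+\vartheta z_2$, where

$$\vartheta=\frac{s^2}{\sigma^2-\lambda^2-s^2}\le22s^2 .$$

Neither $\sigma$ nor $q$ depends on $\xi$. Let $Y=c_1\sigma^2q(Z)$ for a small constant $c_1$. The least-norm solution is

$$h_\xi=c_1T^*q=h_2+c_1(1+\vartheta)s\,u,\qquad h_2:=c_1(x_1/4+\vartheta\lambda x_2).$$

Since $Kh_\xi=\sigma^2h_\xi$, it satisfies the source condition of order $\beta'$ with radius $2c_14^{\beta'}$.

*The null instance.* Let $g_0=\hat g$, with the same $Y$. The least-norm solution is

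$$h_1:=c_1\sigma^2(4x_1+\vartheta x_2/\lambda).$$

It satisfies the source condition of order $\beta$ with radius $c_1(4^{1+\beta}+\vartheta\lambda^{-1-\beta})\le2c_18^{1+\beta}$.

Take $h_1,h_2$ as the candidates. For small $c_1$, the null instance lies in $\mathcal I(\beta,0)$ and the alternatives lie in $\mathcal I(\beta',\epsilon)$. Comparing coefficients of $x_2$,

$$d:=\|h_1-h_2\|\ge c_1\vartheta(\sigma^2-\lambda^2)/\lambda\ge c_1s^2/\lambda=\tfrac{c_1}{32}\,\epsilon^{\beta/(1+\beta)} .$$

*Testing.* If $\|\hat h-h_1\|\ge d/2$ with null probability at least $1/2$, we are done. Otherwise $e=\hat h-h_2$ satisfies $\|e\|\ge d/2$ with null probability at least $1/2$. As in B.2, the uniform mixture over $\xi$ agrees with the null law where the observed cells are distinct. So $\|e\|\ge d/2$ with mixture probability at least $1/2-n^2/N$.

Under $g_\xi$,

$$\operatorname{Reg}(\hat h)\ge\|\hat h-h_\xi\|^2-\|h_2-h_\xi\|^2\ge\|e\|^2-2|\langle e,u\rangle| .$$

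Write $\langle e,u\rangle=\|e\|\sum_\ell\xi_\ell e_\ell$, where $\sum_\ell e_\ell^2\le1/N$ by Cauchy–Schwarz. Given the data, the signs of the unobserved cells are independent and uniform. Hence $\mathbb E(\sum_\ell\xi_\ell e_\ell)^2\le(n+1)/N$.

For large $N$, with mixture probability at least $1/4$, we have both $\|e\|\ge d/2$ and $|\langle e,u\rangle|\le d\|e\|/8$. The regret is then at least $d^2/8$. Some $\xi$ attains this probability. ∎

## Appendix C: Proof of Theorem 6

Part (b) is Lemma 7 with exponents $1$ and $\beta$.

For (a), we may assume that $\bar\epsilon$ and $\epsilon$ are below a small constant. Run Algorithm 2 with exponent $1$ and level $\zeta/\log_2(4n)$, so that $\delta=\bar\delta$. We change only the definition of $L_{ij}$, using the method of Lepski (1990).

Let $\bar\tau$ be the largest dyadic number not exceeding $c_0/(2\bar\epsilon)$. Set $L_{ij}=\bar L_{\hat\tau}$, where $\hat\tau$ is the smallest dyadic $\tau\le\bar\tau$ such that

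$$|\bar L_{\tau'}-\bar L_\tau|\le4C_2\bar d_{ij}\,\bar\epsilon\sqrt{\tau'}\quad\text{for all dyadic }\tau'\in[\tau,\bar\tau].$$

The constant $C_2$ is chosen below. We use the notation and events of Appendix A with exponent $1$. These events have probability at least $1-\zeta/2$, and $\tau_*=c_0/\nu$.

**Case $\epsilon>\bar\epsilon$.** Here $\nu\le2\epsilon$. By (8) and the definition of $\hat\tau$,

$$|\bar L_{\hat\tau}-L|\lesssim\bar d\,\bar\epsilon\sqrt{\bar\tau}+\bar d\min(\bar\tau,\tau_*)^{-1/2}\lesssim\bar d\sqrt\epsilon .$$

**Case $\epsilon\le\bar\epsilon$.** Here $\nu\le2\bar\epsilon$. So $\bar\tau\le\tau_*$, and $\bar L_\tau=\tilde L_\tau$ for $\tau\le\bar\tau$. Algorithm 1 is the same for all $\beta\ge1$, so Lemma 3 applies with the true $\beta$. By Chebyshev's inequality there is $C_2=C_2(b,R)$ such that each block satisfies

$$|\hat L_\tau-L|\le C_2d\,(c_\beta\tau^{-\beta/2}+\bar\epsilon\sqrt\tau)$$

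with probability at least $15/16$. All the medians, for all pairs $\{i,j^*\}$, then satisfy this bound except with probability $M2^{-J}\log_2(4n)\le\zeta/4$.

Let $\tau_\beta$ be the smallest dyadic $\tau\le\bar\tau$ with $c_\beta\tau^{-\beta/2}\le\bar\epsilon\sqrt\tau$, or $\bar\tau$ if there is none. The triangle inequality gives $\hat\tau\le\tau_\beta$. Therefore

$$|\bar L_{\hat\tau}-L|\lesssim\bar d\,(\bar\epsilon\sqrt{\tau_\beta}+\tau_\beta^{-\beta/2})\lesssim\bar d\,\bar\epsilon^{\,\beta/(1+\beta)} .$$

When there is no such $\tau$, the last step uses $\bar\tau^{-\beta/2}\lesssim\bar\epsilon^{\,\beta/2}\le\bar\epsilon^{\,\beta/(1+\beta)}$.

In each case (9) holds with $\psi$ a constant multiple of the claimed bound. Step 3 of Appendix A completes the proof. ∎

## Appendix D: Auxiliary Lemmas

Throughout this appendix, $\tau=\gamma m\ge1$, $\gamma\le1/24$ and $N\le2m$. An operator $P:L_2(X)\to L_2(Z)$ is *admissible* if $\|P-T\|\le\tau^{-1/2}$. The letters $P,Q,P',P''$ denote admissible operators.

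**Lemma 8 (Stability).** *Let $S=I-\gamma Q^*P$. The following hold with absolute constants, on the real or complexified spaces.*

*(a) If $x_{t+1}=Sx_t+\gamma P'^*u_t$ for $t<N$, then*

$$\max_{t\le N}\|x_t\|^2+\gamma\sum_{t\le N}\|P''x_t\|^2\lesssim\|x_0\|^2+\gamma\sum_{t<N}\|u_t\|^2 .$$

*(b) For $t\le2m$, we have $\|S^tT^*\|\lesssim(1+\gamma t)^{-1/2}$ and $\|\gamma\sum_{s<t}PS^sT^*\|\lesssim1$.*

*Proof.* (a) Admissible operators have norm at most $2$, and

$$\operatorname{Re}\langle Px,Qx\rangle\ge\tfrac34\|Tx\|^2-5\|x\|^2/\tau,$$

$$|\langle u,P'x\rangle|\le\tfrac14\|Tx\|^2+\tfrac14\|x\|^2/\tau+2\|u\|^2,$$

$$\|P'^*u-Q^*Px\|^2\le12\big(\|u\|^2+\|Tx\|^2+\|x\|^2/\tau\big).$$

Expanding $\|x_{t+1}\|^2$, and using $\gamma\le1/24$ and $\gamma/\tau=1/m$, gives

$$\|x_{t+1}\|^2+\tfrac\gamma2\|Tx_t\|^2\le(1+12/m)\|x_t\|^2+5\gamma\|u_t\|^2 .$$

Iterating bounds the maximum. Summing then bounds $\gamma\sum_t\|Tx_t\|^2$. Finally, $\|P''x\|^2\le2\|Tx\|^2+2\|x\|^2/\tau$.

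(b) Let $\tilde S=I-\gamma PQ^*$. Part (a), with $T^*$ in place of $T$, gives $\|\tilde S^s\|\lesssim1$ for $s\le2m$. For every $s\le t$ we have $S^tQ^*=S^{t-s}Q^*\tilde S^s$. Average over $s$, then apply Cauchy–Schwarz and part (a) for $S^*=I-\gamma P^*Q$:

$$|\langle x,S^tQ^*q\rangle|\le\frac1{t+1}\sum_{s\le t}\|Q(S^*)^{t-s}x\|\,\|\tilde S^sq\|\lesssim\frac{\|x\|\,\|q\|}{\sqrt{\gamma(t+1)}} .$$

Also $\|S^t\|\lesssim1$ and $\|S^t(T-Q)^*\|\lesssim\tau^{-1/2}$. These give the first claim.

For the second, $\gamma\sum_{s<t}PS^sQ^*=I-\tilde S^t$. By Cauchy–Schwarz and (a),

$$\gamma\sum_{s<t}\|PS^s(T-Q)^*q\|\lesssim\sqrt\tau\,\|(T-Q)^*q\|\le\|q\|.\qquad∎$$

Define $Bh(z)=\int k(x,z)h(x)\,dP_X(x)$, so that $B^*q=\mathbb E[k(\cdot,Z)q(Z)]$. Recall that $0\le k,k_0\le b^2$.

**Lemma 9 (Fluctuations).** *Suppose $B$ is admissible. Let $x_0$ be deterministic and $x_{t+1}=x_t+\gamma k(\cdot,Z_t)e_t$, where $e_t$ depends on the past and on a new observation. Suppose that*

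$$\mathbb E[e_t\mid Z_t,\text{past}]=(r-Px_t)(Z_t)$$

*for a fixed function $r$. Let $W=\max_t\operatorname{ess\,sup}_z\mathbb E[e_t^2\mid Z_t=z]$ and $\tilde x_t=x_t-\mathbb Ex_t$. For deterministic $u$ and $u_t$:*

*(a) $\operatorname{Var}\big(\langle u,x_N\rangle+\gamma\sum_{t<N}\langle u_t,P'x_t\rangle\big)\lesssim\gamma W\big(\|u\|^2+\gamma\sum_{t<N}\|u_t\|^2\big)$.*

*(b) $\max_{t\le N}\mathbb E\|\tilde x_t\|^2+\gamma\sum_{t\le N}\mathbb E\|P'\tilde x_t\|^2\lesssim\gamma\tau W$.*

*(c) If $x_0=0$, then $\sup_y\mathbb E\,x_m(y)^2\lesssim\tau\big(\gamma\sum_{t<m}\|r-P\,\mathbb Ex_t\|^2+\gamma W\big)$.*

*Proof.* Let $S=I-\gamma B^*P$. Let $\xi_t$ be $k(\cdot,Z_t)e_t$ minus its conditional mean given the past. Then

$$x_{t+1}=Sx_t+\gamma B^*r+\gamma\xi_t,\qquad\tilde x_t=\gamma\sum_{s<t}S^{t-1-s}\xi_s .$$

The $\xi_t$ are martingale differences with $\mathbb E\,\xi_t(y)^2\le b^4W$. For deterministic $\Lambda$,

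$$\mathbb E\langle\Lambda,\xi_t\rangle^2\le\mathbb E[(B\Lambda)(Z_t)^2e_t^2]\le W\|B\Lambda\|^2 .$$

(a) The centred variable equals $\gamma\sum_{s<N}\langle\Lambda_s,\xi_s\rangle$, where $\Lambda_{N-1}=u$ and $\Lambda_{s-1}=S^*\Lambda_s+\gamma P'^*u_s$. Its variance is at most $\gamma^2W\sum_s\|B\Lambda_s\|^2$. Apply Lemma 8(a) to this backward recursion.

(b) By orthogonality of the $\xi_s$, and Lemma 8(a) started at each $\xi_s$, the left side is $\lesssim\gamma^2\sum_s\mathbb E\|\xi_s\|^2\lesssim\gamma\tau W$.

(c) Write

$$x_m(y)=\gamma\sum_{t<m}\langle k(y,\cdot),r-Px_t\rangle+\gamma\sum_{t<m}\xi_t(y).$$

Cauchy–Schwarz bounds the squared mean by the first term of the claim. Both sums have variance $\lesssim\gamma\tau W$, the first by (a). ∎

## Appendix E: Proof of Lemma 3

Let $D=T-B$. Then $\|D\|\le\|k-k_0\|_\otimes$, and $\|\hat T-T\|^2\le b\epsilon$ by Cauchy–Schwarz. So both norms are at most $\eta$, where $\eta^2=C(\epsilon+\delta^2)$.

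For small $c_0$, the assumed range of $\tau$ ensures that $\eta^2\tau\le1$, so $B$ and $\hat T$ are admissible. It also makes $\gamma$ as small as we wish. When $\beta\ge1$, it makes $\gamma\tau=\tau^2/m$ as small as we wish. Finally, $\gamma\lesssim\nu^2\tau$.

### E.1 Bias for $\beta\ge1$

By polar decomposition, $h_0=T^*q_0$ with $\|q_0\|\le R$. Put

$$S_0=I-\gamma K,\qquad S=I-\gamma B^*T=S_0+\gamma D^*T .$$

Then $\mathbb Ev_t=h_0-S^th_0$ and $\mathbb Ef_t=S^tf$. Let $u_t=DS^{m-1-t}f$, so that $\|u_t\|\lesssim\eta\|f\|$ by Lemma 8(a). Given the two recursions, the mean of (4) is

$$\langle f,v_m\rangle+\gamma\sum_{t<m}\langle Df_{m-1-t},\rho_t\rangle.\tag{10}$$

By independence of the recursions,

$$\mathbb E\hat L_\tau=\langle f,h_0-S^mh_0\rangle+\gamma\sum_{t<m}\langle u_t,\hat TS^t(h_0-S^mh_0)\rangle .$$

Insert the identity $S^m-S_0^m=\gamma\sum_{t<m}S_0^{m-1-t}D^*TS^t$, and write $y_s=(S_0^s-S^s)f$. This gives

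$$\langle f,h_0\rangle-\mathbb E\hat L_\tau=\langle f,S_0^mh_0\rangle+I_1+I_2+I_3,$$

where

$$I_1=\gamma\sum_{t<m}\langle Dy_{m-1-t},TS^th_0\rangle,$$

$$I_2=\gamma\sum_{t<m}\langle u_t,(T-\hat T)S^th_0\rangle,$$

$$I_3=\gamma\sum_{t<m}\langle u_t,\hat TS^{t+m}h_0\rangle .$$

The spectral theorem gives $\|S_0^mh_0\|\le R\sup_{\lambda\ge0}\lambda^{\beta/2}e^{-\tau\lambda}=Rc_\beta\tau^{-\beta/2}$.

*The term $I_1$.* Let $G_t=\gamma\sum_{s<t}TS^sh_0$. Lemma 8(b) gives $\|G_t\|\lesssim1$. Since $G_0=0$ and $y_0=0$, summation by parts gives

$$|I_1|\lesssim\eta\sum_{s<m}\|y_{s+1}-y_s\| .$$

With $F_s=D^*TS^sf$, we have

$$y_{s+1}-y_s=-\gamma(Ky_s+F_s),\qquad Ky_s=-\sum_{j<s}\gamma KS_0^jF_{s-1-j}.$$

For $\lambda\in[0,1]$, the weights $\gamma\lambda(1-\gamma\lambda)^j$ are nonnegative and sum to at most one. The spectral theorem and Young's convolution inequality therefore give $\sum_{s<m}\|Ky_s\|^2\le\sum_{s<m}\|F_s\|^2$. By Lemma 8(a), $\gamma\sum_{s<m}\|F_s\|^2\lesssim\eta^2\|f\|^2$. Cauchy–Schwarz now yields $|I_1|\lesssim\eta^2\sqrt\tau\|f\|$.

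*The term $I_2$.* By Lemma 8(b),

$$|I_2|\lesssim\eta^2\|f\|\,\gamma\sum_{t<m}(1+\gamma t)^{-1/2}\lesssim\eta^2\sqrt\tau\|f\| .$$

*The term $I_3$.* Cauchy–Schwarz and Lemma 8(a) give $|I_3|\lesssim\eta\sqrt\tau\|f\|\,\|S^mh_0\|$.

To bound the last factor, let $S_w=S_0+w\gamma D^*T$ for complex $w$. On the disc $|w|\le(\eta\sqrt\tau)^{-1}$, which contains $w=1$, the operator $T-\bar wD$ is admissible. Lemma 8(b) gives $\|S_w^mh_0\|\lesssim\tau^{-1/2}$ on this disc. The polynomial $w\mapsto S_w^mh_0-S_0^mh_0$ vanishes at zero, so the Schwarz lemma gives

$$\|S^mh_0-S_0^mh_0\|\lesssim\tau^{-1/2}\cdot\eta\sqrt\tau=\eta .$$

Hence $|I_3|\lesssim\|f\|(c_\beta\tau^{-\beta/2}+\eta^2\sqrt\tau)$.

Since $\eta^2\lesssim\nu$, the bias bound follows. The exponent $\beta$ entered only through the bound on $\|S_0^mh_0\|$.

### E.2 Variance for $\beta\ge1$

Apply Lemma 9 to (2), with $P=T$ and $r=Th_0$. The quantity $W$ is finite by induction on $t$. Since $k_0\le b^2$, Lemmas 8(a) and 9(b) give

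$$W\le2b+2b^2\max_t\mathbb E\|v_t\|^2\le C+C\gamma\tau W .$$

As $\gamma\tau$ is small, $W\lesssim1$. The same argument for (3), with $r=0$, gives $W\lesssim\|f\|^2$ for that recursion.

Since $\rho_t=\hat T(v_{m+t}-h_0)-\hat T(v_t-h_0)$, Lemmas 8(a), 9(b) and 9(c) give

$$\max_t\mathbb E\|f_t\|^2\lesssim\|f\|^2,\qquad\gamma\sum_{t<m}\mathbb E\|\rho_t\|^2\lesssim1,\qquad\sup_x\mathbb E\,v_m(x)^2\lesssim\tau.\tag{11}$$

Given the recursions, the variance of (4) is $\lesssim(\|fv_m\|^2+\|\Gamma\|_\otimes^2)/m$. Moreover,

$$\|\Gamma\|_\otimes^2\le\Big(\gamma\sum_{t<m}\|f_t\|^2\Big)\Big(\gamma\sum_{t<m}\|\rho_t\|^2\Big).$$

By independence and (11), the expected conditional variance is $\lesssim\tau\|f\|^2/m=\gamma\|f\|^2$.

It remains to bound the variance of (10). Write it as $V_1+V_2$, where

$$V_1=\langle f,v_m\rangle+\gamma\sum_{t<m}\langle u_t,\hat T(v_{m+t}-v_t)\rangle,$$

$$V_2=\gamma\sum_{t<m}\langle f_{m-1-t}-\mathbb Ef_{m-1-t},D^*\rho_t\rangle .$$

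Lemma 9(a), applied to each of the two parts of $V_1$, gives $\operatorname{Var}V_1\lesssim\gamma(1+\eta^2\tau)\|f\|^2$.

For $V_2$, condition on recursion (2). Apply Lemma 9(a) to recursion (3) in each direction $D^*\rho_t$, and then use Minkowski's inequality:

$$\mathbb EV_2^2\lesssim\gamma\|f\|^2\eta^2\,\mathbb E\Big(\gamma\sum_{t<m}\|\rho_t\|\Big)^2\lesssim\gamma\|f\|^2\eta^2\tau .$$

Since $\eta^2\tau\le1$, we conclude that $\operatorname{Var}\hat L_\tau\lesssim\gamma\|f\|^2\lesssim\nu^2\tau\|f\|^2$.

### E.3 The case $\beta<1$

Recursion (5) has the form of Lemma 9 with $P=\hat T$ and

$$r=\hat Th_0+\chi,\qquad\chi=(\hat T-T)(\tilde h-h_0).$$

Here $\|\chi\|\le\sqrt{b\epsilon}\,\|\tilde h-h_0\|\lesssim\nu$, and $\tau\|\chi\|^2\lesssim1$. Let $S=I-\gamma B^*\hat T$ and $y_t=\mathbb Ev_t-h_0$. Then $y_0=-h_0$ and $y_{t+1}=Sy_t+\gamma B^*\chi$. By linearity and Lemma 8(a),

$$\|y_m\|\le\|S^mh_0\|+C\nu\sqrt\tau,\qquad\max_t\|y_t\|^2+\gamma\sum_{t<m}\|r-\hat T\,\mathbb Ev_t\|^2\lesssim1 .$$

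Split $h_0$ at the spectral level $1/\tau$ of $K$. The lower part has norm at most $R\tau^{-\beta/2}$. The upper part equals $T^*q$ with $\|q\|\le R\tau^{(1-\beta)/2}$. Lemma 8 therefore gives $\|S^mh_0\|\lesssim\tau^{-\beta/2}$. The bias equals $\langle f,y_m\rangle$, so its bound follows.

For the variance, note that $\hat Tv_t(z)=\langle\hat g(\cdot|z)/p,v_t\rangle$ and $\|\hat g(\cdot|z)/p\|\le b^2$. Lemma 9(a) gives $\mathbb E\,\hat Tv_t(z)^2\lesssim1+\gamma W$ for every $z$. Thus $W\le C+C\gamma W$. As $W$ is finite and $\gamma$ is small, $W\lesssim1$. Lemmas 9(a) and 9(c) now give

$$\operatorname{Var}\hat L_\tau\le\operatorname{Var}\langle f,v_m\rangle+\frac{\|f\|^2}{m}\sup_x\mathbb E\,v_m(x)^2\lesssim\gamma\|f\|^2\lesssim\nu^2\tau\|f\|^2.\qquad∎$$
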